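# Generalized Policy Iteration from Samples: An Exact Step-Size Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Many actor-critic algorithms are justified by one principle: if the actor keeps improving with respect to the critic and the critic keeps evaluating the actor, both converge. Oren et al. (2024) proved this for general improvement operators, with exact Bellman updates and a finite horizon. We determine when it holds for a tabular critic that learns from one sampled transition at a time in a discounted MDP. Let $\alpha_t$ be the critic's step size and let $\beta_t$ bound the actor's movement. For monotone schedules, every sufficient improvement operator reaches the optimal value almost surely **if and only if**
$$\sum_t \sqrt{\alpha_t}\,\min\{\alpha_t,\beta_t\}<\infty .$$
For an unrestricted actor this reads $\sum_t\alpha_t^{3/2}<\infty$. Thus the Robbins–Monro conditions are not enough, and timescale separation is neither necessary nor sufficient. The law holds along a single off-policy trajectory and with an adaptively filled replay buffer. We also show that the extra condition disappears for actors that improve in the sense of stochastic dominance. This gives almost sure convergence of value-improved actor-critic with best-of-$n$, mean-top-$k$ and expectile targets.

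## 1 Introduction

Actor-critic (AC) methods differ mainly in how they improve the policy. Some take a gradient or mirror-descent step, while others imitate the best of several sampled actions or the output of a search. A new method is usually motivated by showing that its update raises the value that the critic assigns to the policy. One would like a theorem that turns this property into convergence, whatever the operator.

Oren et al. (2024) give such a theorem for Dynamic Programming (DP). They call an improvement operator *sufficient* if it becomes greedy along every convergent sequence of critics. They prove that Generalized Optimistic Policy Iteration (GOPI) converges for every sufficient operator, as does a value-improved variant that applies a second operator inside the critic's target. Their proof is a backward induction over a finite horizon and uses exact expectations. They leave open the necessary and sufficient conditions in more general settings.

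Reinforcement learning adds two difficulties. First, in an MDP with cycles the argument becomes circular: sufficiency says nothing until the critic converges, and the critic's target moves until the actor settles. Second, a step that improves a noisy critic can lower the true value. Existing analyses of sampled AC handle this through the form of a particular actor, through a restriction on its speed, or by assuming that it becomes greedy.

In this work we treat all improvement operators at once and prove three results.

1. **Convergence** (Theorem 1). If $\sum_t\sqrt{\alpha_t}\min\{\alpha_t,\beta_t\}<\infty$, the critic converges and becomes exact for every improving actor. The actor may be discontinuous, randomized and history dependent. If it is sufficient, the limit is optimal.
2. **Necessity** (Theorem 2). For every pair of schedules for which the series diverges, some sufficient operator fails almost surely in an MDP with one state.
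3. **Dominance and value improvement** (Theorem 3). If the actor only moves probability toward better-ranked actions, the Robbins–Monro conditions suffice at every actor speed, with or without value improvement.

The exponent $3/2$ has a simple explanation. The critic's noise has size $\sqrt{\alpha_t}$ and is renewed every $1/\alpha_t$ steps. With three or more actions, the actor can travel along a level set of its estimated value, and the noise tilts that set. By travelling one way under one tilt and back under the next, the actor loses true value although no step lowers the estimate. One such round costs about $\sqrt{\alpha_t}\min\{1,\beta_t/\alpha_t\}$, and our series is the sum of these costs. Theorem 1 shows that this ratchet is the only obstruction.

## 2 Background

We consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$, bounded random rewards with mean $\mathcal R$, and discount $\gamma\in(0,1)$. The transition probabilities $P(\cdot|s,a)$ may sum to less than one, in which case the missing mass ends the episode. Inequalities between vectors are entrywise, and $\|\cdot\|$ is the maximum norm.

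### 2.1 Dynamic Programming

For a policy $\pi$ and $q\in\mathbb R^{|\mathcal S||\mathcal A|}$, write $(\pi\cdot q)(s)=\sum_a\pi(a|s)q(s,a)$. Define
$$(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s'),\qquad P^\pi q=P(\pi\cdot q).$$
The operators $\mathcal T^\pi q=\mathcal R+\gamma P^\pi q$ and $\mathcal T^*q=\mathcal R+\gamma P\max_aq$ have fixed points $q^\pi$ and $q^*$. The state values are $V^\pi=\pi\cdot q^\pi$ and $V^*=\max_aq^*$.

The next definition follows Oren et al. (2024). The index $t$ allows for learning-rate schedules.

**Definition 1 (Sufficient Approximate Policy Improvement Operator, SAPIO).** *A sequence of maps $\mathcal I_t(\pi,q)$ is a SAPIO if:*

- *$\mathcal I_t(\pi,q)\cdot q\ge\pi\cdot q$, with strict inequality at some state unless $\pi$ is greedy for $q$;*
- *for every $\pi_0$ and every convergent sequence $q_t\to q$, the policies $\pi_{t+1}=\mathcal I_t(\pi_t,q_{t+1})$ satisfy $\pi_t\cdot q_t\to\max_aq$.*

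### 2.2 Sampling and Step Sizes

The critic receives one transition $(s_t,a_t,r_t,s'_t)$ per step, in one of two ways.

**Online.** The transitions form one trajectory of a fixed behavior policy $\pi_b$ with full support. Finished episodes restart from a fixed distribution. The resulting chain on $\mathcal S$ is irreducible.

**Replay.** At each step one new transition is collected and stored, and the critic receives a uniform draw from the $t+1$ stored transitions. The collection rule may depend arbitrarily on the past, including on the actor. We assume only that the counts of stored pairs satisfy $\liminf_tN_t(s,a)/t>0$ almost surely.

Throughout, the step sizes $\alpha_t\in(0,\frac12]$ are deterministic, nonincreasing, and satisfy the Robbins–Monro conditions $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. With replay we also require $t\alpha_t\to\infty$ and $\sum_{t\ge1}\alpha_t\sqrt{\log t/t}<\infty$. All of this holds for $\alpha_t\propto(t+1)^{-a}$ with $\frac12<a<1$.

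## 3 Generalized Optimistic Policy Iteration from Samples

Algorithm 1 replaces the Bellman update of GOPI by one temporal-difference update. In this section there is no value improvement, so the evaluated policy is $\mu_t=\pi_t$.

**Algorithm 1** Sampled (Value-Improved) GOPI. Given $q_0$ and $\pi_0$, for $t=0,1,\dots$:

1. Set $\mu_t=\pi_t$, or $\mu_t=\mathcal I_2(\pi_t,q_t)$ with value improvement.
2. Receive $(s_t,a_t,r_t,s_t')$ and draw $a'_t\sim\mu_t(s'_t)$.
3. Set $q_{t+1}(s_t,a_t)=(1-\alpha_t)q_t(s_t,a_t)+\alpha_t\big(r_t+\gamma q_t(s'_t,a'_t)\big)$ and keep the other entries. The bootstrap term is zero at termination.
4. Let the actor choose $\pi_{t+1}$.

An *actor* is any rule for line 4 that does not anticipate future random draws.

**Definition 2 (Improving Actor).** *An actor is* improving *if its gain $g_t=(\pi_{t+1}-\pi_t)\cdot q_{t+1}$ is always nonnegative. It has* speed $\beta$ *if $\|\pi_{t+1}(s)-\pi_t(s)\|_1\le\beta_t$ for all $s,t$. An improving actor is:*

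- sufficient *if $\max_aq_t-\pi_t\cdot q_t\to0$ almost surely on the event that $q_t$ converges;*
- persistent *if $g_t\ge\lambda_t(\max_aq_{t+1}-\pi_t\cdot q_{t+1})$ for some numbers $\lambda_t\ge0$ with $\sum\lambda_t=\infty$.*

Every SAPIO generates a sufficient actor. Persistence is an alternative that can be checked one step at a time.

We take $\beta_t>0$ deterministic, with $\beta_t/\alpha_t$ monotone in either direction. The choice $\beta_t\equiv2$ leaves the actor unrestricted. The condition of interest is
$$\sum_t\sqrt{\alpha_t}\,\min\{\alpha_t,\beta_t\}<\infty.\tag{$\star$}$$

**Theorem 1 (Convergence).** *Assume $(\star)$. For every MDP, either sampling scheme, every initialization and every improving actor of speed $\beta$, the following hold almost surely.*

*(i) The total gain $\sum_tg_t$ is finite, $q_t$ and $V^{\pi_t}$ converge, and $\|q_t-q^{\pi_t}\|\to0$.*

*(ii) If the actor is sufficient or persistent, then $q_t\to q^*$ and $V^{\pi_t}\to V^*$.*

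The proof subtracts the accumulated noise from the critic and shows that what remains can decrease only by a finite total amount. The critic therefore converges before sufficiency is used, which removes the circularity. The main estimate is a summation by parts. It bounds the effect of the noise on the actor by order $\sqrt{\alpha_t}$ per $1/\alpha_t$ steps, however often the policy changes. See Appendices A.1–A.3.

**Theorem 2 (Necessity).** *Suppose $(\star)$ fails, and fix $\gamma$ and either sampling scheme. There are an MDP with one state and four actions, an initialization, and a SAPIO generating a persistent actor of speed $\beta$, with the following property. When actions are collected uniformly at random, almost surely $q_t$ does not converge and*
$$\liminf_{t\to\infty}V^{\pi_t}\le V^*-\tfrac13 .$$
*If $\beta_t\equiv2$, the same holds with five actions for a SAPIO that does not depend on $t$.*

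The operator alternates between ordinary improvement and the ratchet of Section 1. It runs the ratchet only while the critic follows the resulting decline. Along a convergent sequence of critics the ratchet therefore dies out, which makes the operator sufficient. The proof is in Appendix A.4.

For $\alpha_t\propto(t+1)^{-a}$ and $\beta_t\propto(t+1)^{-b}$, the two theorems say that all SAPIOs converge exactly when
$$\tfrac a2+\max\{a,b\}>1 .$$
When $a>2/3$, the actor may be faster than the critic, slower, or equally fast. The pair $(a,b)=(0.55,\,0.7)$ meets the classical two-timescale step-size conditions and nevertheless admits a failing operator.

## 4 Value-Improved Policy Iteration from Samples

The ratchet needs to trade a downward move of probability against an upward one. Many practical operators never make such trades.

**Definition 3 (Dominance).** *Write $\pi'\succeq_q\pi$ if, for every state $s$ and every $c\in\mathbb R$, the set $\{a:q(s,a)\ge c\}$ has at least as much probability under $\pi'(s)$ as under $\pi(s)$. An actor is* dominant *if $\pi_{t+1}\succeq_{q_{t+1}}\pi_t$ for all $t$.*

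This is first-order stochastic dominance of the estimated action values. Dominant actors are improving, and with two actions the converse holds.

We next specify the operators allowed in the critic's target.

**Definition 4 (Admissible Value Improvement).** *Let $B(\pi,q)=\mathcal I_2(\pi,q)\cdot q$. The operator $\mathcal I_2$ is* admissible *if, for all $\pi,\pi',q,q'$:*

- *(V1) $B(\pi,q)\ge\pi\cdot q$;*
- *(V2) $B(\pi,q)\ge\mathcal I_2(\pi,q')\cdot q$;*
- *(V3) $\pi'\succeq_q\pi$ implies $B(\pi',q)\ge B(\pi,q)$.*

Condition (V2) says that, as measured by $q$, improving for $q$ is at least as good as improving for another critic. The identity $\mathcal I_2(\pi,q)=\pi$ is admissible, so the next theorem includes ordinary AC.

**Theorem 3 (Convergence with Value Improvement).** *Run Algorithm 1 with either sampling scheme and an admissible $\mathcal I_2$. Assume one of the following:*

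*(a) the actor is dominant;*

*(b) $\sum_t\alpha_t^{3/2}<\infty$, and $B(\pi_{t+1},q_{t+1})\ge B(\pi_t,q_{t+1})$ for all $t$.*

*Then $q_t$ converges almost surely. If the actor is sufficient, then $q_t\to q^*$ and $V^{\pi_t}\to V^*$ almost surely.*

Case (a) needs neither $(\star)$ nor a speed limit, and ties between actions are allowed. Its proof uses a local argument. Near a limit point $\bar q$ of the critic, a dominant step for the noisy critic is also a dominant step for $\bar q$. Hence $B(\pi_t,\bar q)$ is exactly monotone there, and the iterates cannot leave a limit point with the largest sum of entries. See Appendix A.5.

## 5 Actor Critic Algorithms

**Dominant actors.** The following actors are dominant and sufficient.

- *Conservative greedy updates* (Kakade & Langford, 2002) mix $\pi_t$ with a greedy policy at rates $\lambda_t$ with $\sum\lambda_t=\infty$. Along a convergent sequence of critics, the mass of the actions that are suboptimal in the limit is eventually multiplied by $1-\lambda_t$ at each step.
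- *Exponentiated updates* set $\pi_{t+1}\propto\pi_t\exp(\eta_t\psi(q_{t+1}))$. Here $\psi$ is continuous and strictly increasing, $\eta_t\ge0$, $\sum\eta_t=\infty$, and $\pi_0$ has full support. This is the form of the natural policy gradient and of the improved policies in MPO (Abdolmaleki et al., 2018) and Gumbel MuZero (Danihelka et al., 2022). Dominance holds because $\pi_{t+1}/\pi_t$ increases with $q_{t+1}$. Sufficiency holds because the log-odds of a suboptimal action against an optimal one tend to $-\infty$.
- *Best-of-$n$ updates*, with $n\ge2$ and full initial support, replace $\pi_t$ by the law of the best of $n$ draws. They send the mass $x$ of each upper level set to $1-(1-x)^n$, which gives both properties.

**Arbitrary proposals.** Let any procedure propose a policy, such as an adaptive gradient step or a search. At each state, accept the proposal only if it does not lower $\pi\cdot q_{t+1}$. Then mix in a greedy policy at rates with a divergent sum. This actor is persistent, so by Theorem 1 it reaches the optimal value whenever $\sum\alpha_t^{3/2}<\infty$. The operator of Theorem 2 has this form, so the condition cannot be weakened.

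**Critic targets.** The *mean-top-$k$* operator of Oren et al. (2024) draws $n$ actions from $\pi(s)$ and picks uniformly among the $k$ best. Let $\mathcal I_2(\pi,q)$ be the law of the chosen action; $k=1$ is best-of-$n$. For each draw, the top $k$ under $q$ have a $q$-average at least that of the whole sample and of any other $k$ members. This gives (V1) and (V2), and a monotone coupling of the draws gives (V3).

For $\tau\in[\frac12,1)$, the *$\tau$-expectile* (Kostrikov et al., 2022) at a state is the root $v$ of
$$\max_{c\in[1-\tau,\tau]^{\mathcal A}}\sum_ac_a\pi_a(q_a-v)=0.$$
It therefore equals $\max_c\sum_a c_a\pi_aq_a/\sum_a c_a\pi_a$. Taking $\mathcal I_2$ to be a maximizing reweighting gives (V1) and (V2). The left side of the display is the $\pi$-mean of an increasing function of $q_a-v$, which gives (V3).

The greedy operator is admissible too, as are fixed mixtures of admissible operators. Theorem 3(a) covers every pairing of these targets with the dominant actors above.

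**Double critics.** Theorems 1 and 3 remain true if two tables are trained on a common target computed from their entrywise minimum, with the actor following the first, as in TD3 (Fujimoto et al., 2018). See Appendix A.6.

### 5.1 Limitations

The results are tabular and asymptotic. Online sampling uses a fixed behavior policy, and adaptive behavior is covered only through replay. The operator in Theorem 2 is constructed for the given schedules. It shows what improvement and sufficiency cannot guarantee, and does not show that a method in current use fails. Theorem 3 concerns admissible targets, and we make no claim for arbitrary $\mathcal I_2$.

## 6 Related Work

**General Improvement Operators.** Williams & Baird (1993) study incremental policy iteration with deterministic policies and show that some update orders cycle. Oren et al. (2024) introduce sufficiency and value improvement. Their revised version (2025) adds further operator conditions, again for exact updates and a finite horizon.

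The closest sample-based result is that of Munos et al. (2016), whose "increasingly greedy" policies are our improving actors. Their theorem covers multi-step targets, but it assumes in advance that the distance to a greedy policy tends to zero. Singh et al. (2000) make a similar assumption for SARSA. In our setting asymptotic greediness must be derived, and Theorem 2 shows that it can fail. The idea of bounding the Bellman residual from one side through nonnegative matrices is taken from Tsitsiklis (2002) and Munos et al. (2016).

**Timescales in Actor Critic.** Classical analyses make the actor asymptotically slower than the critic (Konda & Borkar, 1999), including with replay (Di Castro Shashua et al., 2022). Bhatnagar et al. (2023) reverse the order. Hamza & Chen (2026) obtain $\tilde O(\epsilon^{-2})$ sample complexity on a single timescale, for three specific nearly greedy updates and a small enough step-size ratio. Liu et al. (2025), Li et al. (2025) and Chen et al. (2026) analyze mirror descent with temporal-difference critics. These recent works give rates, which we do not, but each relies on the form of its actor. We know of no earlier necessary and sufficient step-size condition for general improvement operators.

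**Monte Carlo Evaluation.** For greedy actors with Monte Carlo critics, convergence depends on the relative update frequencies (Tsitsiklis, 2002; Oliviers & Vinnicombe, 2026; Y. Chen, 2026). The obstruction in Theorem 2 is of a different kind: it occurs under uniform sampling and is driven by the noise.

## 7 Conclusions

Improvement and sufficiency guarantee convergence from samples exactly when the step sizes satisfy $(\star)$. This gives the designer of a tabular AC algorithm two options. With $\sum\alpha_t^{3/2}<\infty$, any sufficient or persistent actor can be used at any speed. With a dominant and sufficient actor, the Robbins–Monro conditions are enough, and the critic may use any admissible value improvement. In both cases convergence follows from properties of the operator alone, with no new stochastic analysis.

## A Proofs

Let $\mathcal F_t$ be the history just before the draw in line 2. It contains $q_t,\pi_t,\mu_t$, together with the current state (online) or the buffer (replay). Where needed, a vector indexed by states is read as a state-action vector that is constant in the action. Constants $c,C>0$ may change between lines, and in pathwise statements they may depend on the sample path.

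Put $\theta_t=\min\{1,\beta_0/\alpha_0,\beta_t/\alpha_t\}$. This sequence is nonincreasing, and it is constant if $\beta_t/\alpha_t$ is nondecreasing. Since $\theta_t\alpha_t\le\min\{\alpha_t,\beta_t\}\le C\theta_t\alpha_t$,
$$(\star)\iff\sum_t\theta_t\alpha_t^{3/2}<\infty.$$

Divide time into blocks $[t_j,t_{j+1})$, where $t_0=0$ and each block ends as soon as its step sizes sum to at least $1$. That sum is then at most $3/2$. For a sequence of vectors $f_t$, let
$$[f]_j=\max_{t_j\le t\le t_{j+1}}\Big\|\sum_{k=t_j}^{t-1}f_k\Big\| .$$

### A.1 The Sampling Process

The iterates $q_t$ are bounded by a deterministic constant. Let $d_t$ be the law of $(s_t,a_t)$ given $\mathcal F_t$, and let $D_t=\operatorname{diag}(d_t)$. Then
$$q_{t+1}=q_t+\alpha_tD_t(\mathcal T^{\mu_t}q_t-q_t)+n_t,\qquad n_t=\alpha_t(\xi_t+e_t),\tag{1}$$
where $\xi_t$ is a bounded martingale difference. Online, $e_t=0$. With replay,
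$$e_t=D_t\big(\hat{\mathcal R}_t-\mathcal R+\gamma(\hat P_t-P)(\mu_t\cdot q_t)\big),$$
where $\hat{\mathcal R}_t,\hat P_t$ is the buffer's empirical model. The entries of $(t+1)D_t(\hat{\mathcal R}_t-\mathcal R)$ and $(t+1)D_t(\hat P_t-P)$ are martingales with bounded increments. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma give $\|e_t\|=O(\sqrt{\log t/t})$. In both schemes, therefore, $\sum\alpha_t\|e_t\|<\infty$ almost surely.

**Lemma 1.** *Let $\varepsilon_j=[n]_j+[\mu\cdot n]_j$. Almost surely, $\sum n_t$ converges and $\varepsilon_j\to0$. Under $(\star)$, also $\sum_j\theta_{t_j}\varepsilon_j<\infty$ almost surely.*

*Proof.* The contribution of $e_t$ is absolutely summable. Since $\mu_t$ is $\mathcal F_t$-measurable, both $\sum\alpha_t\xi_t$ and $\sum\alpha_t\mu_t\cdot\xi_t$ are martingales bounded in $L^2$, so they converge. This gives the first two claims.

By Doob's inequality, their contribution to $\varepsilon_j$ has expectation at most $C(\sum_{\text{block }j}\alpha_t^2)^{1/2}\le C\sqrt{\alpha_{t_j}}$. For $j\ge1$, monotonicity gives $\theta_{t_j}\sqrt{\alpha_{t_j}}\le\sum_{\text{block }j-1}\theta_t\alpha_t^{3/2}$. Summing over $j$ proves the last claim. ∎

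**Lemma 2.** *Almost surely, $d_t(s,a)=\chi_t(s)\delta_t(s,a)$, where $\chi_t\ge0$, $\delta_t\le1$, $\liminf_t\min\delta_t>0$, $\|\delta_{t+1}-\delta_t\|=o(\alpha_t)$, and*
$$\alpha_t\chi_t=\alpha_t\mathbf 1+U_t-U_{t+1}\quad\text{for some }U_t\to0\text{ in }\mathbb R^{|\mathcal S|}.\tag{2}$$

*Proof.* With replay, take $\chi_t=\mathbf 1$, $U_t=0$ and $\delta_t=N_t/(t+1)$. The increments of $\delta_t$ are $O(1/t)=o(\alpha_t)$.

Online, let $K$ be the kernel of the state chain and $\omega$ its stationary law. Take $\delta_t(s,a)=\omega(s)\pi_b(a|s)$ and $\chi_t(s)=1\{s_t=s\}/\omega(s)$. The Poisson equation of a finite irreducible chain gives a vector-valued function $F$ with
$$\chi_t-\mathbf 1=F(s_t)-KF(s_t)=\big(F(s_t)-F(s_{t+1})\big)+\big(F(s_{t+1})-KF(s_t)\big).$$
Multiply by $\alpha_t$ and sum. The first series converges by Dirichlet's test, and the second is a martingale bounded in $L^2$. Set $U_t=\sum_{k\ge t}\alpha_k(\chi_k-\mathbf 1)$. ∎

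In particular, as $t\to\infty$ and uniformly in $t'\ge t$,
$$\sum_{k=t}^{t'}\alpha_kd_k(s,a)\ge c\sum_{k=t}^{t'}\alpha_k-o(1).\tag{3}$$

We need two families of matrices:
$$A_t=I-\alpha_tD_t(I-\gamma P^{\mu_t}),\qquad M_t=I-\alpha_t(I-\gamma P^{\mu_t})D_t .$$
Both have nonnegative entries and lie within $2\alpha_t$ of $I$. The next lemma shows that they are stable however $\mu_t$ varies.

**Lemma 3.** *Almost surely there are $C<\infty$ and $\rho\in(0,1)$ such that, for $G=A$ or $G=M$, every solution of $x_{t+1}=G_tx_t+f_t$ satisfies*
$$\max_{t_j\le t\le t_{j+1}}\|x_t\|\le C\Big(\rho^j\|x_0\|+\sum_{i\le j}\rho^{j-i}[f]_i\Big).$$

*Proof.* **Step 1: weight vectors.** We have $A_t\mathbf 1\le\mathbf 1-(1-\gamma)\alpha_t\chi_t\delta_t$, with products taken entrywise. For $H_t=\mathbf 1+(1-\gamma)\delta_tU_t$, Lemma 2 gives
$$A_tH_t\le H_{t+1}-(1-\gamma)\alpha_t\delta_t+o(\alpha_t).$$
For large $t$, the vector $D_t(1/\delta_t)=\chi_t$ does not depend on the action. Hence $M_t(1/\delta_t)=1/\delta_t-\alpha_t(\chi_t-\gamma P\chi_t)$, whatever $\mu_t$ is. For $H_t=1/\delta_t+U_t-\gamma PU_t$, Lemma 2 gives
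$$M_tH_t\le H_{t+1}-(1-\gamma)\alpha_t\mathbf 1+o(\alpha_t).$$
In both computations we used that $G_t-I$, applied to a vector tending to zero, is $o(\alpha_t)$.

In either case, for large $t$ the entries of $H_t$ lie between two positive constants, and $G_tH_t\le(1-\kappa\alpha_t)H_{t+1}$ for some $\kappa>0$. Let $\Phi(t,k)=G_{t-1}\cdots G_k$, with $\Phi(t,t)=I$. Nonnegativity yields
$$\|\Phi(t,k)\|\le C\exp\Big(-\kappa\sum_{l=k}^{t-1}\alpha_l\Big)\quad\text{for all }k\le t,$$
where $C$ absorbs the finitely many early factors.

**Step 2: summation by parts.** We have $x_t=\Phi(t,0)x_0+\sum_{k<t}\Phi(t,k+1)f_k$. Fix $t\in[t_j,t_{j+1}]$ and $i\le j$. Put $m=\min\{t,t_{i+1}\}$ and $S_k=\sum_{l=t_i}^{k-1}f_l$. Block $i$ contributes
$$\Phi(t,m)S_m+\sum_{t_i<k<m}\Phi(t,k+1)(G_k-I)S_k .$$
Its norm is at most $Ce^{-\kappa(j-i)}[f]_i$. Take $\rho=e^{-\kappa}$. ∎

### A.2 Separating the Critic from Its Noise

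In this subsection $g_t=(\mu_{t+1}-\mu_t)\cdot q_{t+1}$ is the gain of the evaluated policy, and we assume $g_t\ge0$. Define
$$w_0=0,\qquad w_{t+1}=A_tw_t+n_t,\qquad y_t=q_t-w_t,\qquad b_t=\mathcal T^{\mu_t}y_t-y_t .$$
Subtracting the recursion for $w_t$ from (1) gives
$$y_{t+1}=y_t+\alpha_tD_tb_t.\tag{4}$$
By Lemma 3,
$$W_j:=\max_{t_j\le t\le t_{j+1}}\|w_t\|\le C\sum_{i\le j}\rho^{j-i}\varepsilon_i.\tag{5}$$
Thus $w_t\to0$, and $y_t$ and $b_t$ are bounded.

Let $f_t=(\mu_{t+1}-\mu_t)\cdot w_{t+1}$ be the part of the gain that is due to noise. From (4),
$$b_{t+1}=\big(\mathcal T^{\mu_t}y_{t+1}-y_{t+1}\big)+\gamma P\big((\mu_{t+1}-\mu_t)\cdot y_{t+1}\big)=M_tb_t+\gamma P(g_t-f_t).\tag{6}$$
Since $M_t\ge0$ and $g_t\ge0$, induction gives
$$b_t\ge z_t,\qquad\text{where }z_0=b_0,\quad z_{t+1}=M_tz_t-\gamma Pf_t.\tag{7}$$

The terms $f_t$ nearly telescope:
$$f_t=\mu_{t+1}\cdot w_{t+1}-\mu_t\cdot w_t-\mu_t\cdot(A_t-I)w_t-\mu_t\cdot n_t .$$
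Summing within a block gives the main estimate, which holds at every actor speed:
$$[f]_j\le5W_j+\varepsilon_j.\tag{8}$$
Hence $[f]_j\to0$, and Lemma 3 gives $z_t\to0$. Without using $(\star)$, we have shown that almost surely
$$w_t\to0\qquad\text{and}\qquad\liminf_tb_t\ge0.\tag{9}$$

**Lemma 4.** *Suppose $\mu_t\cdot q_t\ge\pi_t\cdot q_t$ for all $t$. Almost surely on the event that $q_t\to\bar q$ and $\pi_t\cdot q_t\to\max_a\bar q$, we have $\bar q=q^*$ and $V^{\pi_t}\to V^*$.*

*Proof.* On this event, $\mathcal T^{\mu_t}q_t-q_t\to\mathcal T^*\bar q-\bar q$. By (1) and Lemma 1, the series $\sum\alpha_tD_t(\mathcal T^{\mu_t}q_t-q_t)$ converges. By (3), $\sum\alpha_td_t(s,a)=\infty$ for every pair. Hence $\mathcal T^*\bar q=\bar q$. Finally, $\|V^*-V^{\pi_t}\|\le\|V^*-\pi_t\cdot q^*\|/(1-\gamma)\to0$. ∎

### A.3 Proof of Theorem 1

Steps 1–3 use only that $\mu_t$ is improving and has speed $\beta$.

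**Step 1: $\sum_j[f]_j<\infty$.** Since $\theta_t$ is nonincreasing, (5) and Lemma 1 give
$$\sum_j\theta_{t_j}W_j\le C\sum_i\theta_{t_i}\varepsilon_i<\infty.$$
If $\beta_t/\alpha_t$ is nondecreasing, then $\theta_t$ is constant and (8) proves the claim. Otherwise $\beta_t\le C\theta_t\alpha_t$. Then $\|f_t\|\le\beta_t\|w_{t+1}\|$ gives $[f]_j\le C\theta_{t_j}W_j$, which again proves it. In particular, $\sum f_t$ converges.

**Step 2: convergence.** By Step 1 and Lemma 3, the block maxima of $\|z_t\|$ are summable. Thus $\sum\alpha_t\|z_t\|<\infty$. By (4) and (7), $y_{t+1}-y_t\ge-\alpha_t\|z_t\|\mathbf 1$. A bounded sequence with summable decreases has finite total variation. So $y_t$ converges, and so does $q_t$.

Next,
$$\mu_{t+1}\cdot y_{t+1}-\mu_t\cdot y_t=g_t-f_t+\mu_t\cdot(y_{t+1}-y_t).$$
The left side has bounded partial sums, and the last two terms form convergent series. Since $g_t\ge0$, we conclude that $\sum g_t<\infty$ and that $\mu_t\cdot y_t$ converges.

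**Step 3: the critic becomes exact.** By (6), $b_{t+1}\ge b_t-C\alpha_t\mathbf 1-\gamma Pf_t$. Suppose that $b_t(s,a)\ge\eta>0$ for infinitely many $t$. Since $\sum f_t$ converges, each large such $t$ begins an interval on which $b_k(s,a)\ge\eta/2$ and $\sum\alpha_k\ge\eta/(4C)$. By (3) and (4), $y(s,a)$ rises by a fixed positive amount on each such interval. This contradicts Step 2.

Together with (9), this shows $b_t\to0$. Therefore $q^{\mu_t}-y_t=(I-\gamma P^{\mu_t})^{-1}b_t\to0$, and $V^{\mu_t}=\mu_t\cdot q^{\mu_t}$ converges. With $\mu_t=\pi_t$, this proves (i).

**Step 4: optimality.** By Step 2, the gap $\max_aq_t-\pi_t\cdot q_t$ converges. For a sufficient actor its limit is zero by definition. For a persistent actor, a positive limit at any state would make $\sum g_t$ infinite there. Lemma 4 now gives (ii). ∎

### A.4 Proof of Theorem 2

Let $m_t=\theta_t\alpha_t/5$. By assumption $\sum m_t\sqrt{\alpha_t}=\infty$, so also $\sum m_t=\infty$. We use the following elementary fact, which reduces to the case $\nu_t=0$ by adding $\sum_{k\ge t}\nu_k$ to $x_t$.

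**(F)** If $x_{t+1}=(1-a_t)x_t+a_tc_t+\nu_t$, where $a_t\in[0,1]$, $\sum a_t=\infty$, $c_t\to c$ and $\sum\nu_t$ converges, then $x_t\to c$.

**The MDP.** Actions 1, 2 and 3 end the episode. Actions 1 and 3 pay $0$ and $-2$, and action 2 pays $-1\pm\frac12$ with a fair sign. Action 4 pays $-1$ and returns to the state. Thus $V^*=0$. We allow the collected actions to be i.i.d. from any law with full support, and write $p$ for the probability of action 2.

Call $q$ *standard* if
$$q=(0,\;-1+\zeta,\;-2,\;-1-\gamma h)\qquad\text{with }|\zeta|\le\tfrac12,\ h\ge0 .$$
Start from $q_0=(0,-1,-2,-1)$ and $\pi_0=(\frac58,\frac14,\frac18,0)$. Every $q_t$ is then standard, with parameters $\zeta_t,h_t$.

Let $J_t=1\{a_t=2\}$, and let $X_t=\pm\frac12$ be the reward noise when $J_t=1$. Regardless of the actor,
$$\zeta_{t+1}=\zeta_t+\alpha_tJ_t(X_t-\zeta_t)=(1-p\alpha_t)\zeta_t+\nu_t.\tag{10}$$
Here $\nu_t/\alpha_t$ is a bounded martingale difference, plus an $O(\sqrt{\log t/t})$ term in the case of replay. Hence $\sum c_t\nu_t$ converges almost surely for each bounded adapted sequence $c_t$. By (F), $\zeta_t\to0$.

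**Lemma 5.** *Almost surely, $\sum_tm_t|\zeta_t|=\infty$.*

*Proof.* First consider online sampling, and let $t$ lie in block $j\ge1$. Condition on $\mathcal F_{t_{j-1}}$ and on $J_k$ for $t_{j-1}\le k<t$. Then $\zeta_t$ is a constant plus $\sum_kJ_k\alpha_kc_kX_k$, summed over this range, where
$$c_k=\prod_{k<l<t}(1-\alpha_lJ_l)\ge4^{-3}.$$
By symmetry and Khintchine's inequality, the conditional mean of $|\zeta_t|$ is at least
$$c\Big(\sum_kJ_k\alpha_k^2\Big)^{1/2}\ge c\sqrt{\alpha_t/3}\,\sum_kJ_k\alpha_k,$$
where we used $\sum_k\alpha_k\le3$. Averaging over the $J_k$ and using $\sum_k\alpha_k\ge1$ gives $\mathbb E[|\zeta_t|\mid\mathcal F_{t_{j-1}}]\ge c\sqrt{\alpha_t}$, with $c$ deterministic.

The variables $Z_j=\sum_{\text{block }j}m_t|\zeta_t|$ are bounded and $\mathcal F_{t_{j+1}}$-measurable. The sum of $\mathbb E[Z_j\mid\mathcal F_{t_{j-1}}]$ diverges over the even or over the odd $j$. Lévy's conditional Borel–Cantelli lemma gives $\sum Z_j=\infty$.

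For replay, condition on all collected data. The pairs $(J_t,J_tX_t)$ are then independent, and their laws are within total variation distance $\kappa_t=O(\sqrt{\log t/t})$ of the online law. Couple them, independently over $t$, with online draws, and let $\zeta'_t$ be the resulting online process. Then
$$\mathbb E|\zeta_{t+1}-\zeta'_{t+1}|\le(1-p\alpha_t)\,\mathbb E|\zeta_t-\zeta'_t|+2\alpha_t\kappa_t .$$
Summing gives $\sum\alpha_t\mathbb E|\zeta_t-\zeta_t'|<\infty$, so the divergence carries over. ∎

**The operator.** For a policy $\pi$ let $L=\pi(2)+2\pi(3)$, and let $u=\pi(2)/L$ when $L>0$. If $\pi(4)=0$, then
$$\pi=\big(1-\tfrac{(1+u)L}2,\;uL,\;\tfrac{(1-u)L}2,\;0\big),\qquad V^\pi=-L,$$
and $\pi\cdot q=-L(1-u\zeta)$ for standard $q$.

Time is divided into deterministic epochs: climb 1, descent 1, climb 2, descent 2, and so on. Climb $k$ lasts until the sum of its $m_t$ reaches $k$. The lengths of the descents are chosen below. The operator $\mathcal I_t(\pi,q)$ has two stages.

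*Ratchet.* This stage fires exactly when $t$ lies in some descent $k$, $q$ is standard, $\pi(4)=0$, $0<L\le\frac12$ and $|L-h|\le1/k$. It replaces $(u,L)$ by
$$u'=u+m_t\big(1\{\zeta>0\}-u\big),\qquad L'=L\,\frac{1-u\zeta}{1-u'\zeta}.$$

*Mixing.* The policy is then mixed, with weight $\lambda_t$, with the point mass on the first maximizer of $q$. We take $\lambda_t=m_t$ in climbs and $\lambda_t=2^{-t}m_t$ in descents.

Let $\ell=(u'-u)\zeta$, which lies in $[0,m_t/2]$. Then
$$1+\tfrac23\ell\le L'/L\le1+m_t.\tag{11}$$
So $L'<1$ and the ratchet returns a policy. It changes $\pi(2)$, $\pi(3)$ and $\pi(1)$ by at most $m_t$, $m_t/2$ and $3m_t/2$. Mixing moves the policy by at most $2m_t$ in $\|\cdot\|_1$. The total movement is at most $5m_t\le\beta_t$.

The ratchet preserves $\pi\cdot q$, so the gain of $\mathcal I_t$ is exactly $\lambda_t(\max_aq-\pi\cdot q)$. The operator is therefore persistent, and it improves strictly unless $\pi$ is greedy.

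**Step 1: the operator is sufficient, for any finite descent lengths.** Let $q_t\to\bar q$ be an arbitrary convergent sequence, and start from any policy at any time. If the ratchet fires finitely often, then (F) with $a_t=\lambda_t$ gives $\pi_t\cdot\bar q\to\max_a\bar q$.

Suppose it fires infinitely often. Then $\bar q$ is standard, with some parameter $\bar h$, and action 1 is the unique maximizer of $q_t$ for large $t$. From then on, mixing multiplies $L$ by $1-\lambda_t$. So $L\le2e^{-k}$ at the end of climb $k$, for large $k$.

At the first firing in descent $k$ we must therefore have $h\le2e^{-k}+1/k$. Infinitely many descents contain a firing, so $\bar h=0$. After any firing in descent $k$ we have $L\le2(h+1/k)$, which tends to zero, and $L$ does not increase between firings. Thus $L_t\to0$. Moreover, $\pi_t(4)=0$ from any late firing onward. Hence $\pi_t(1)\to1$, as required.

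**Step 2: an unending descent reaches $L\ge\frac12$ in the limit.** In the actual run, action 1 is always the unique maximizer. Therefore $\pi_t(4)=0$, $L_t>0$ and $0<u_t<1$ for all $t$, and mixing leaves $u$ unchanged.

Suppose the epochs through climb $k$ have been fixed, and consider the process in which descent $k$ never ends. The ratchet never lowers $L$, and now $\sum\lambda_t<\infty$. So $L_t$ converges to some $L_\infty>0$. Since $\zeta_t\to0$, we have $\pi_t\cdot q_t\to-L_\infty$. The update of action 4 reads
$$h_{t+1}=h_t+\alpha_td_t(4)\,(-\pi_t\cdot q_t-h_t)+\alpha_t\xi'_t,$$
with $\xi'_t$ a bounded martingale difference. By (F), $h_t\to L_\infty$.

On the event $L_\infty<\frac12$, the ratchet consequently fires at every large $t$. By (11), the nonnegative terms $\ell_t=(u_{t+1}-u_t)\zeta_{t+1}$ then have a finite sum. Put $\phi_t=u_t-\frac12$. Since $|\zeta_{t+1}-\zeta_t|\le\alpha_t$, for large $t$
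$$\ell_t=m_t\big(\tfrac12|\zeta_{t+1}|-\phi_t\zeta_{t+1}\big)=\tfrac12m_t|\zeta_t|-m_t\phi_t\zeta_t+O(\alpha_t^2).\tag{12}$$
By (10),
$$\begin{aligned}5p\,m_t\phi_t\zeta_t&=\theta_t\phi_t(\zeta_t-\zeta_{t+1}+\nu_t)\\&=\big(\theta_t\phi_t\zeta_t-\theta_{t+1}\phi_{t+1}\zeta_{t+1}\big)+(\theta_{t+1}-\theta_t)\phi_{t+1}\zeta_{t+1}+\theta_t\ell_t+\theta_t\phi_t\nu_t .\end{aligned}$$
Each of the four terms gives a convergent series. The first telescopes, the second is summable because $\theta_t$ is monotone, the third is at most $\ell_t$, and the fourth was treated after (10).

Hence $\sum m_t\phi_t\zeta_t$ converges, and (12) gives $\sum m_t|\zeta_t|<\infty$. By Lemma 5, the event $L_\infty<\frac12$ has probability zero.

**Step 3: choosing the epochs.** By Step 2, we can end descent $k$ at a deterministic time $T_k$ with $\Pr(L_{T_k}<\frac13)\le2^{-k}$. This defines all epochs inductively. By the Borel–Cantelli lemma, almost surely $V^{\pi_{T_k}}\le-\frac13$ for all large $k$. If $q_t$ converged, Step 1 would force $\pi_t(1)\to1$. So almost surely it does not converge.

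**Step 4: removing the dependence on $t$.** Let $\beta_t\equiv2$. Add an action 5 that copies action 3, with $q_0(5)=-2$. Call $(\pi,q)$ *coded* if $q(3)=q(5)$, $\pi(5)>0$, and $\pi(3)/\pi(5)=t+1$ for an integer $t\ge0$.

On a coded input, merge actions 3 and 5, apply $\mathcal I_t$, and split their mass in the ratio $(t+2):1$. On any other input, return a deterministic greedy policy. This defines a single map, which improves strictly unless $\pi$ is greedy.

A deterministic policy is never coded. So along any sequence of critics, this map either follows $(\mathcal I_t)$ forever or is greedy from some time on. By Step 1 it is a SAPIO. Started from $\pi_0$ with the mass of action 3 split equally, the actual run stays coded. It reproduces the four-action process in which action 3 is collected with probability $2/5$, to which Steps 2 and 3 apply. ∎

### A.5 Proof of Theorem 3

In case (a), (V3) gives $B(\pi_{t+1},q_{t+1})\ge B(\pi_t,q_{t+1})$. In case (b) this is assumed. With (V2),
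$$\mu_{t+1}\cdot q_{t+1}=B(\pi_{t+1},q_{t+1})\ge B(\pi_t,q_{t+1})\ge\mu_t\cdot q_{t+1}.$$
So the evaluated policies are improving, and Appendix A.2 applies. It suffices to show that $q_t$ converges, since (V1), sufficiency and Lemma 4 then give optimality.

In case (b), convergence follows from Steps 1 and 2 of Appendix A.3 with $\beta_t\equiv2$.

In case (a), fix a sample path on which (9) holds. By (V2), $B(\pi,\cdot)$ is at each state a maximum of averages. Therefore, for scalars $x$,
$$q\ge q'-x\quad\Longrightarrow\quad B(\pi,q)\ge B(\pi,q')-x.\tag{13}$$

**Step 1: a maximal limit point.** Choose a limit point $\bar q$ of $y_t$ with $\mathbf 1^\top\bar q=\limsup_t\mathbf 1^\top y_t$. Choose $\Delta>0$ so that every $q$ with $\|q-\bar q\|\le\Delta$ preserves all strict inequalities between entries of $\bar q$. For such $q$, every upper level set of $\bar q(s,\cdot)$ is also an upper level set of $q(s,\cdot)$. So $\pi'\succeq_q\pi$ implies $\pi'\succeq_{\bar q}\pi$. By (V3),
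$$\|q_{t+1}-\bar q\|\le\Delta\quad\Longrightarrow\quad B(\pi_{t+1},\bar q)\ge B(\pi_t,\bar q).\tag{14}$$

Let $N=|\mathcal S||\mathcal A|$ and $K=5/(1-\gamma)$, and fix $\eta>0$ with $(NK+1)\eta\le\Delta$. Choose $\tau$ such that $\|y_\tau-\bar q\|\le\eta$ and, for all $t\ge\tau$,
$$\|w_t\|\le\eta,\qquad b_t\ge-\eta,\qquad\mathbf 1^\top y_t\le\mathbf 1^\top\bar q+\eta .$$
The last inequality turns lower bounds into two-sided ones. For $t\ge\tau$,
$$y_t\ge\bar q-K\eta\quad\Longrightarrow\quad\|y_t-\bar q\|\le NK\eta.\tag{15}$$
Also, by (V2),
$$\mathcal R+\gamma PB(\pi_\tau,\bar q)\ge\mathcal T^{\mu_\tau}\bar q\ge y_\tau+b_\tau-\eta\ge\bar q-3\eta.\tag{16}$$

**Step 2: the iterates stay near $\bar q$.** We show by induction that, for all $t\ge\tau$,
$$y_t\ge\bar q-K\eta\qquad\text{and}\qquad B(\pi_t,\bar q)\ge B(\pi_\tau,\bar q).$$
Both statements hold at $\tau$. If they hold at $t$, then $q_t\ge\bar q-(K+1)\eta$, and (13) gives
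$$\mu_t\cdot y_t\ge B(\pi_t,q_t)-\eta\ge B(\pi_\tau,\bar q)-(K+2)\eta .$$
With (16),
$$\mathcal T^{\mu_t}y_t\ge\bar q-3\eta-\gamma(K+2)\eta\ge\bar q-K\eta .$$
By (4), each entry of $y_{t+1}$ is a convex combination of the corresponding entries of $y_t$ and $\mathcal T^{\mu_t}y_t$. Hence $y_{t+1}\ge\bar q-K\eta$. Then (15) gives $\|q_{t+1}-\bar q\|\le(NK+1)\eta\le\Delta$, and (14) completes the induction.

Thus $\limsup_t\|q_t-\bar q\|\le(NK+1)\eta$ for every small $\eta>0$, and $q_t\to\bar q$. ∎

### A.6 Double Critics

Let $q_t$ and $\tilde q_t$ be updated toward the same target, with $\min(q_t,\tilde q_t)$ used both to select and to evaluate the bootstrap action. Their difference at $(s,a)$ is multiplied by $1-\alpha_t$ whenever that pair is sampled. The martingale $\sum\alpha_t\big(1\{(s_t,a_t)=(s,a)\}-d_t(s,a)\big)$ converges. By (3), the difference therefore shrinks by a fixed factor in every late block, and $\sum\alpha_t\|q_t-\tilde q_t\|<\infty$.

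By (13), the mean bootstrap value $B(\pi_t,\min(q_t,\tilde q_t))$ differs from $B(\pi_t,q_t)$ by at most $\|q_t-\tilde q_t\|$. So (1) holds with $\mu_t=\mathcal I_2(\pi_t,q_t)$ and an extra term in $e_t$, and still $\sum\alpha_t\|e_t\|<\infty$. This is the only property of $e_t$ used in the proofs of Theorems 1 and 3. ∎
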